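\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4}

\usepackage{amsmath,amssymb,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\SvN}{S_{\rm vN}}

\begin{document}

\title{Random pure states: a short proof of the variance formula for the von Neumann entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the Vivo--Pato--Oshanin formula for the variance of the entanglement entropy of a uniformly distributed complex pure state, for all subsystem dimensions $N\le M$. A classical determinant identity and two integrations by parts give a closed recursion in $N$, at fixed $M$, for the cumulant generating function of $\sum_i y_i\ln y_i$ in the complex Wishart--Laguerre ensemble. The recursion shows that the mean and the variance of this statistic have constant second differences in $N$, so that both follow from the case $N=1$. Page's formula for the average entropy is obtained on the way. The proof uses no orthogonal polynomials, correlation kernels or polygamma summation identities.
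\end{abstract}

\maketitle

\section{Introduction}

A pure state drawn uniformly from the Hilbert space of a bipartite system is the standard model of generic entanglement. Let the two subsystems have dimensions $N\le M$, and let $\lambda_1,\ldots,\lambda_N$ be the Schmidt eigenvalues, that is, the eigenvalues of the reduced density matrix of the smaller subsystem. The entanglement is measured by the von Neumann entropy
\begin{equation}
\SvN=-\sum_{i=1}^N\lambda_i\ln\lambda_i\,.
\end{equation}
For complex states and all $1\le N\le M$, its mean and variance are
\begin{align}
\E_{FT}\{\SvN\}&=\psi^{(0)}(NM+1)-\psi^{(0)}(M)-\frac{N+1}{2M}\,,\label{page}\\
\Var(\SvN)&=-\psi^{(1)}(NM+1)+\frac{M+N}{NM+1}\,\psi^{(1)}(M)-\frac{(N+1)(N+1+2M)}{4M^2(NM+1)}\,.\label{vpo}
\end{align}
Here $\psi^{(0)}$ and $\psi^{(1)}$ are the digamma and trigamma functions, and $FT$ refers to the fixed-trace ensemble of the $\lambda_i$. Equation \eqref{page} was conjectured by Page \cite{Page} and proved in \cite{PageProofs}. Equation \eqref{vpo} is due to Vivo, Pato and Oshanin \cite{VPO}, who expressed the variance by multiple sums and inferred the closed form from small values of $N$ and $M$.

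The first proof of \eqref{vpo} was given by Wei \cite{Wei}. It integrates against the Laguerre correlation kernel and reduces the resulting nested sums with twelve summation identities. Other derivations compute the moments of $\sum_i\lambda_i^q$ and expand around $q=1$ \cite{WeiTsallis,BD}. These moments can also be found from characters of the symmetric group \cite{Gersdorff}, but extracting the variance from them remains a long calculation. The simplest earlier proof known to us is that of Huang and Wei \cite{HW}, which avoids the nested sums. It uses a decoupling theorem, based on the Christoffel--Darboux form of the kernel, to reduce the variance to averages of $\sum_i y_i^2\ln y_i$ and $\sum_i\ln y_i$ in the Wishart--Laguerre (WL) ensemble. The first of these averages is then computed from a separate recurrence for spectral moments of real order.

In this paper we prove \eqref{page} and \eqref{vpo} together, starting from the joint density of the eigenvalues. The point is to vary $N$ while keeping $M$ fixed. The mean $u_N$ and the variance $v_N$ of $\sum_i y_i\ln y_i$ in the WL ensemble then obey
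\begin{equation}
\label{rec}
u_{N+1}-2u_N+u_{N-1}=1\,,\qquad
v_{N+1}-2v_N+v_{N-1}=1+\frac{2}{N}\,\frac{\partial u_N}{\partial M}\qquad(1\le N<M)\,.
\end{equation}
The first equation shows that the right-hand side of the second does not depend on $N$. Both sequences are therefore quadratic in $N$ and can be written down at once. The kernel, the Laguerre polynomials and the auxiliary averages are never needed, and the only integral that we evaluate is Euler's gamma integral.

The work closest in method is that of Huang, Wei, Wei and Forrester \cite{HWWF}. They derive \emph{average} entropies, including \eqref{page}, from Toda equations at fixed $M-N$, and they point out that an extension to higher cumulants calls for relations between cumulants of different orders. Our determinant step is the standard derivation of the two-dimensional Toda equation, which they apply to the Muttalib--Borodin ensemble. We use its Toeplitz version, which preserves $M$. Combining such an equation with integrations by parts (Virasoro constraints) is a well-established technique, see \cite{AvM}. Differentiation with respect to $M$ is used in \cite{HW}, and the passage to the WL ensemble follows \cite{Page,VPO,Wei}. What appears to be new is that, for the entropy, these tools yield the closed equation \eqref{master} below, and hence \eqref{rec}.

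Section \ref{model} defines the two ensembles and relates their moments. The recursion is derived in Sec.~\ref{recursion} and solved in Sec.~\ref{var}, which completes the proof. Section \ref{conc} contains a summary and a remark on higher cumulants.

\section{The model and definitions}
\label{model}

For a uniformly distributed unit vector in $\mathbb{C}^N\otimes\mathbb{C}^M$, the joint probability density function (jpdf) of the Schmidt eigenvalues is \cite{jpdf}
\begin{equation}
\label{FT}
P^{(FT)}(\bm\lambda)\propto\delta\Big(\sum_{i=1}^N\lambda_i-1\Big)\,\triangle^2(\bm\lambda)\prod_{i=1}^N\lambda_i^{b}\,,\qquad\lambda_i>0\,,
\end{equation}
where $b=M-N$ and $\triangle(\bm\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. The WL ensemble has the jpdf
\begin{equation}
\label{WL}
P^{(WL)}(\bm y)\propto\triangle^2(\bm y)\prod_{i=1}^N y_i^{b}\,e^{-y_i}\,,\qquad y_i>0\,.
\end{equation}
Both densities make sense for every real $M>N-1$, and we prove \eqref{page} and \eqref{vpo} in this whole range. We put $\mu=NM$ and use four linear statistics,
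\begin{equation}
R=\sum_i y_i\,,\qquad Q=\sum_i\frac1{y_i}\,,\qquad L=\sum_i\ln y_i\,,\qquad T=\sum_i y_i\ln y_i\,.
\end{equation}
Thus $u_N=\E_{WL}\{T\}$ and $v_N=\E_{WL}\{T^2\}-u_N^2$, with $u_0=v_0=0$.

The substitution $y_i=R\lambda_i$ has Jacobian $R^{N-1}$ and turns \eqref{WL} into a constant times $R^{\mu-1}e^{-R}P^{(FT)}(\bm\lambda)$. Hence $R$ is a gamma variable of shape $\mu$, independent of $\bm\lambda$, and $\bm\lambda$ has the law \eqref{FT}.\footnote{The same classical factorization holds for any Dyson index $\beta>0$, with $|\triangle|^\beta$ in place of $\triangle^2$, the exponent $\beta(b+1)/2-1$ in place of $b$, and $\mu=\beta NM/2$. It contains the general relations between the two ensembles found in \cite{VPO}, where the variables $y_i$ are twice ours. For $a_i\ge0$, independence gives $\E_{WL}\{\prod_iy_i^{a_i}\}=\E_{FT}\{\prod_i\lambda_i^{a_i}\}\,\Gamma(\mu+\sum_ia_i)/\Gamma(\mu)$. For the $n$-point densities with $n<N$, conditioning on $R=zr$ with $z>0$ gives the Laplace transform $\Gamma(\mu)z^{n-\mu}\rho_n^{(WL)}(z\bm x)=\int_0^\infty e^{-zr}r^{\mu-n-1}\rho_n^{(FT)}(\bm x/r)\,dr$.}
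Moreover,
\begin{equation}
T=R\,(\ln R-\SvN)\,.
\end{equation}
Weighting the law of $R$ by $R^k$ produces a factor $\Gamma(\mu+k)/\Gamma(\mu)$ and a gamma law of shape $\mu+k$. Under this law $\ln R$ has mean $\psi^{(0)}(\mu+k)$ and variance $\psi^{(1)}(\mu+k)$. Write
\begin{equation}
\label{adef}
a=\psi^{(0)}(\mu+1)-\E_{FT}\{\SvN\}\,,
\end{equation}
and recall that $\psi^{(0)}(z+1)=\psi^{(0)}(z)+1/z$ and $\psi^{(1)}(z+1)=\psi^{(1)}(z)-1/z^2$. Taking $k=1$ and $k=2$, we get $\E_{WL}\{T\}=\mu a$ and
\begin{equation}
\E_{WL}\{T^2\}=\mu(\mu+1)\Big[\Var(\SvN)+\psi^{(1)}(\mu+2)+\Big(a+\frac1{\mu+1}\Big)^2\Big]\,.
\end{equation}
Equivalently,
\begin{equation}
\label{conv}
\frac{u_N}{\mu}=a\,,\qquad
\frac{v_N}{\mu}=(\mu+1)\big[\Var(\SvN)+\psi^{(1)}(\mu+1)\big]+a^2+2a\,.
\end{equation}
It remains to find $u_N$ and $v_N$.

\section{A recursion in $N$ for the WL ensemble}
\label{recursion}

For $t\ge0$, let $w(y)=e^{-y-ty\ln y}$ and
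\begin{equation}
\label{tau}
\tau_N(t)=\frac1{N!}\int_{(0,\infty)^N}\triangle^2(\bm y)\prod_{i=1}^Ny_i^{M-N}\,w(y_i)\,dy_i\,,\qquad\tau_0=1\,.
\end{equation}
We denote by $P_t$ the probability density proportional to the integrand, and by $\E_t$ and $\Cov_t$ its averages and covariances. The cumulant generating function of $T$ is
\begin{equation}
\label{F}
F_N(t)=\ln\frac{\tau_N(t)}{\tau_N(0)}=\ln\E_{WL}\{e^{-tT}\}=-u_N\,t+\frac{v_N}{2}\,t^2+\mathcal{O}(t^3)\,.
\end{equation}
Since $w(y)\le e^{t/e}e^{-y}$, we may differentiate \eqref{tau} under the integral sign any number of times in $M>N-1$ and in $t\ge0$ (from the right at $t=0$). The derivatives $\partial_M$ and $\partial_t$ insert the factors $L$ and $-T$, so that
\begin{equation}
\label{mixed}
\Cov_t(T,L)=-\partial_M\partial_tF_N\,.
\end{equation}
For the rest of this section we assume $1\le N<M$, that is, $b>0$. We compute $\Cov_t(R,Q)$ in two ways.

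\subsection{A determinant identity}

Consider the Toeplitz matrix
\begin{equation}
A_{jk}=\int_0^\infty y^{j}\,y^{-k}\,d\nu(y)\,,\qquad d\nu(y)=y^{M-1}w(y)\,dy\,,\qquad 0\le j,k\le N\,,
\end{equation}
whose entries are finite because $M>N$. Let $D_n$ be its leading $n\times n$ minor, with $D_0=1$. We evaluate minors by Andr\'eief's identity \cite{Andreief}: for $n$ functions $f_j$ and $n$ functions $g_k$ with integrable products,
\begin{equation}
\label{andreief}
\det\Big[\int f_j\,g_k\,d\nu\Big]=\frac1{n!}\int\det[f_j(y_i)]\,\det[g_k(y_i)]\prod_{i=1}^nd\nu(y_i)\,.
\end{equation}
It follows by expanding the two determinants on the right. For $f_j=y^j$ and $g_k=y^{-k}$ with $0\le j,k<n$, these are Vandermonde determinants in $y_i$ and in $1/y_i$. Their product is $(-1)^{n(n-1)/2}\triangle^2(\bm y)\prod_iy_i^{1-n}$, and so
\begin{equation}
\label{Dtau}
D_n=(-1)^{n(n-1)/2}\,\tau_n\qquad(0\le n\le N+1)\,,
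\end{equation}
with the same $M$ for all $n$.

Raising the top exponent of an $N\times N$ Vandermonde determinant from $N-1$ to $N$ multiplies it by the sum of its variables. Indeed, each $y_i$ is a root of $\prod_j(y-y_j)$, so $y_i^N$ equals $Ry_i^{N-1}$ plus lower powers of $y_i$ with coefficients independent of $i$. For the variables $1/y_i$ the factor is $Q$. Let $A^{(j,k)}$ be the minor of $A$ obtained by deleting row $j$ and column $k$. Then \eqref{andreief} gives
\begin{equation}
\label{minors}
\begin{pmatrix}A^{(N,N)}&A^{(N,N-1)}\\ A^{(N-1,N)}&A^{(N-1,N-1)}\end{pmatrix}
=D_N\begin{pmatrix}1&\E_t\{Q\}\\ \E_t\{R\}&\E_t\{RQ\}\end{pmatrix}.
\end{equation}
By the Desnanot--Jacobi identity, the determinant of the left-hand side is $D_{N+1}D_{N-1}$. (Divided by $D_{N-1}\ne0$, that matrix is the Schur complement in $A$ of the leading block of size $N-1$, and this complement has determinant $D_{N+1}/D_{N-1}$.) By \eqref{Dtau}, $D_{N+1}$ and $D_{N-1}$ have opposite signs, and we obtain
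\begin{equation}
\label{toda}
\frac{\tau_{N+1}\,\tau_{N-1}}{\tau_N^2}=-\Cov_t(R,Q)\,.
\end{equation}

\subsection{Two integrations by parts}

The factor $\triangle^2(\bm y)$ is invariant under a common translation of the $y_i$ and is homogeneous of degree $N(N-1)$. With $\partial_i=\partial/\partial y_i$, we therefore have
\begin{align}
\sum_i\partial_iP_t&=\big[bQ-tL-(1+t)N\big]P_t\,,\\
\sum_i\partial_i(y_iP_t)&=\big[NM-(1+t)R-tT\big]P_t\,.
\end{align}
Multiply the first equation by $R-\E_t\{R\}$ and the second by $L-\E_t\{L\}$, and integrate by parts. The boundary terms vanish at $0$ because $b>0$, and at infinity by exponential decay. Since $\sum_i\partial_iR=\sum_iy_i\partial_iL=N$, we find
\begin{align}
N&=t\,\Cov_t(R,L)-b\,\Cov_t(R,Q)\,,\\
N&=(1+t)\,\Cov_t(R,L)+t\,\Cov_t(T,L)\,.
\end{align}
Eliminating $\Cov_t(R,L)$ and using \eqref{toda} gives
\begin{equation}
\frac{\tau_{N+1}\,\tau_{N-1}}{\tau_N^2}=\frac{N+t^2\,\Cov_t(T,L)}{b\,(1+t)}\,.
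\end{equation}
We divide this equation by its value at $t=0$ and take logarithms. By \eqref{mixed}, the result is the closed recursion
\begin{equation}
\label{master}
F_{N+1}-2F_N+F_{N-1}=\ln\Big(1-\frac{t^2}{N}\,\partial_M\partial_tF_N\Big)-\ln(1+t)\,,
\end{equation}
valid for $t\ge0$ and $1\le N<M$. As $t\to0$, its right-hand side equals
\begin{equation}
-t+\Big(\frac12+\frac{\partial_Mu_N}{N}\Big)t^2+\mathcal{O}(t^3)\,.
\end{equation}
Inserting \eqref{F} on the left and comparing the coefficients of $t$ and $t^2$ proves both equations in \eqref{rec}.

\section{The variance of the von Neumann entropy}
\label{var}

Now let $N\ge1$ and $M>N-1$. To reach $u_N$ and $v_N$ we need \eqref{rec} only at the indices $1,\ldots,N-1$. All of these are smaller than $M$, so the square case $N=M$ is included. We abbreviate
\begin{equation}
\psi=\psi^{(0)}(M+1)\,,\qquad\psi'=\psi^{(1)}(M+1)\,,\qquad\epsilon=\frac{N-1}{2M}\,.
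\end{equation}
For $N=1$ the entropy vanishes identically, and \eqref{conv} supplies the initial values
\begin{equation}
u_1=M\psi\,,\qquad v_1=M\big[(M+1)\psi'+\psi^2+2\psi\big]\,.
\end{equation}
A sequence with $x_0=0$ and constant second difference $c$ is given by $x_N=Nx_1+\binom N2c$, and here $\binom N2=\mu\epsilon$. The first equation in \eqref{rec} thus yields
\begin{equation}
\label{u}
u_N=NM\psi+\binom N2=\mu\,(\psi+\epsilon)\,.
\end{equation}
By \eqref{conv} this says $a=\psi+\epsilon$, which by \eqref{adef} is Page's formula \eqref{page}.

Equation \eqref{u} holds for all real $M>N-1$, so we may differentiate it to get $\partial_Mu_N/N=\psi+M\psi'$. By \eqref{rec}, the second difference of $v_N$ is then the constant $1+2\psi+2M\psi'$. Therefore
\begin{align}
\frac{v_N}{\mu}&=(M+1)\psi'+\psi^2+2\psi+\epsilon\,(1+2\psi+2M\psi')\nonumber\\
&=(M+N)\psi'-\epsilon(1+\epsilon)+a^2+2a\,.
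\end{align}
On comparison with \eqref{conv} the terms $a^2+2a$ cancel, leaving
\begin{equation}
\label{final}
\Var(\SvN)=-\psi^{(1)}(NM+1)+\frac{(M+N)\,\psi^{(1)}(M+1)-\epsilon(1+\epsilon)}{NM+1}\,.
\end{equation}
Finally, $\psi^{(1)}(M+1)=\psi^{(1)}(M)-1/M^2$ and
\begin{equation}
\frac{M+N}{M^2}+\epsilon(1+\epsilon)=\frac{(N+1)(N+1+2M)}{4M^2}\,,
\end{equation}
so \eqref{final} is exactly \eqref{vpo}. This completes the proof.

\section{Conclusions}
\label{conc}

We have obtained the mean and the variance of the von Neumann entropy of a complex random pure state, for all $N\le M$, from the first two Taylor coefficients of the single equation \eqref{master}. The determinant identity \eqref{toda} does not depend on the form of the weight $w$, but it does need the Dyson index $\beta=2$. The entropy is special because of the integrations by parts: translation turns $T$ into $L+N$ and dilation turns it into $T+R$, so no further statistics appear.

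The higher Taylor coefficients of \eqref{master} express the second difference in $N$ of each cumulant $\kappa_l$ of $T$ through cumulants of strictly lower order. Writing $\delta^2$ for this difference, with $\kappa_1=u_N$ and $\kappa_2=v_N$, the next two equations are
\begin{equation}
\delta^2\kappa_3=2+\frac{6}{N}\,\partial_M\kappa_2\,,\qquad
\delta^2\kappa_4=6+\frac{12}{N}\,\partial_M\kappa_3-\frac{12}{N^2}\,(\partial_M\kappa_1)^2\qquad(1\le N<M)\,.
\end{equation}
Thus \eqref{master} determines every cumulant of $T$ from the case $N=1$, and offers an alternative to the algorithm of \cite{HW}.

\end{document}
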